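# A Theoretical Analysis of the Joint-Action Cost in Smooth Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee of Fan, Wang, Xie and Yang for Minimax-DQN has the rate of nonparametric regression, multiplied by the number $A_1A_2$ of action pairs. In tabular games, self-play is now known to reduce this product to the sum $A_1+A_2$. We ask whether a learner can have both advantages, and we show that it must choose. Consider zero-sum Markov games on $[0,1]^r$ whose Bellman backups are sums of $\beta$-Hölder functions of $t$ variables. Up to logarithmic factors, the minimax number of adaptively chosen samples needed for an $\varepsilon$-optimal policy is
$$\min\Big\{A_1A_2\,\varepsilon^{-2-t/\beta},\ (A_1+A_2)\,\varepsilon^{-2-r/\min(\beta,1)}\Big\},$$
uniformly in $A_1$ and $A_2$. Thus a method whose cost is linear in the number of actions gains nothing from additive structure, or from smoothness beyond Lipschitz continuity. The lower bound also holds for compositions of Hölder functions. Its main ingredient is a small matrix game, affine in a real parameter, whose approximate equilibria extract the digits of that parameter. We further obtain the analogous formula for coarse correlated equilibria with any fixed number of players.

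## 1 Introduction

Multi-agent reinforcement learning must cope with two large sets: the states and the joint actions. Function approximation addresses the first by sharing information across states. Self-play addresses the second by letting each player learn only the payoffs of its own actions against its current opponents. Practical systems use both ideas together.

Each idea has a sharp theory of its own. Fan, Wang, Xie and Yang (2019) introduce Minimax-DQN and analyze its fitted Q-iteration form, which trains one ReLU network for each pair of actions. With $n$ samples per iteration, its statistical error is of order $A_1A_2\,n^{-\beta/(2\beta+t)}$, up to logarithms and a coverage coefficient. Here $\beta$ is the effective smoothness and $t$ the effective dimension, which may be far below the state dimension $r$. For finitely many states, self-play needs a number of samples proportional to only $A_1+A_2$ (Bai, Jin and Yu, 2020; Li et al., 2022).

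It is therefore tempting to blame the product in the Minimax-DQN bound on its fixed sampling distribution. *Can adaptive sampling replace $A_1A_2$ by $A_1+A_2$ while keeping the nonparametric rate?*

We prove that it cannot, unless that rate is already attained by cutting the state space into cubes. For Hölder and additive models, the optimal strategy is to run the better of two simple methods. One exploits smoothness and estimates every entry of the payoff matrix. The other exploits the game and treats every small cube as a separate state. No combination improves on the better of the two by more than logarithmic factors.

The difficulty lies in the lower bound. A single matrix game can be solved without looking at most of its entries. To force the learner to look at them, we must make different parts of the matrix matter at nearby states, although each entry is smooth. Moreover, the mechanism that moves the equilibrium must itself use few actions. We build it from a matrix game that computes the digits of the state.

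The paper makes three contributions. First, we determine the minimax sample complexity of Hölder and additive zero-sum Markov games, jointly in the accuracy and the numbers of actions. Second, for compositions of Hölder functions, we find the best exponent of $\varepsilon$ that is compatible with a cost linear in $A_1+A_2$. Third, we extend both results to general-sum games. There, avoiding the curse of multiagency forces the full curse of dimensionality.

### 1.1 Related Works

The closest work is Section 5 of Fan et al. (2019), from which we take the model and the loss. Solving their bound for $n$ gives roughly $(\phi A_1A_2/\varepsilon)^{2+t/\beta}$ samples, where $\phi$ is the coverage coefficient. They discuss optimality of the exponent, but give no lower bound in the numbers of actions. Shah et al. (2020) study turn-based Lipschitz games and derive a lower bound from regression. Maran et al. (2024) obtain the optimal exponent for smooth single-agent problems with a simulator.

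For tabular games, the sum of the action counts suffices for Nash equilibria of zero-sum games and for coarse correlated equilibria (Bai, Jin and Yu, 2020; Jin et al., 2021). Li et al. (2022) prove matching bounds with a simulator; see also Fearnley and Savani (2016) for payoff queries. Lower bounds involving $A_1A_2$ are known when the data must be collected before the reward is specified (Zhang et al., 2020; Liu et al., 2021). Our learner faces one game and samples with full adaptivity.

Another line of work avoids the joint action space under linear function approximation (Cui, Zhang and Du, 2023; Wang et al., 2023). It assumes that each player's *marginal* backup lies in a given class for a whole family of opponent policies. Our results show that structure on the backups of individual joint actions cannot serve the same purpose.

Finally, several devices in our proofs are borrowed. We represent linear constraints by actions of the opponent, following Dantzig (1951). We introduce variables for products of indicators, following Sherali and Adams (1990). General-sum gadgets that extract bits appear in Daskalakis, Goldberg and Papadimitriou (2009). Our treatment of correlation adapts the argument of Cai et al. (2016) for zero-sum polymatrix games. Passing bump functions through power maps is due to Schmidt-Hieber (2020). The two upper bounds use standard tools. The new ingredients are the digit game of Lemma 6.1 and the lower bound built on it.

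### 1.2 Notation

We write $[m]=\{1,\dots,m\}$, $x\wedge y=\min(x,y)$ and $\operatorname{sgn}(0)=0$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on the function class, the discount factor and the number of players. They never depend on $\varepsilon$ or on the numbers of actions. A distribution written in place of an action denotes an expectation. For a distribution $\rho$ on joint actions, $\rho_j$ is the marginal of player $j$ and $\rho_{-j}$ that of the others.

## 2 Background

### 2.1 Markov Games

The state space is $\mathcal S=[0,1]^r$. Player $j\in[J]$ has $A_j\ge2$ actions, and $A=\max_jA_j$. A joint action $a$ at state $s$ produces rewards $R^j\in[-1,1]$ and a next state $S'$. The discount factor is $\gamma\in(0,1)$, and $V_{\max}=1/(1-\gamma)$. The backup of a function $V$ for player $j$ is
$$(T^jV)(s,a)=\mathbb E[R^j+\gamma V(S')\mid s,a].$$
The learner has a simulator. It chooses pairs $(s,a)$ adaptively and receives a fresh draw of the rewards and the next state for each.

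In a *zero-sum game*, $J=2$ and $R^2=-R^1$. Let $V^*$ and $Q^*$ be the minimax value and action-value functions. For a stationary policy $\pi$ of player 1, let $Q^{\pi,*}$ be its action-value function against a best response. As in Fan et al. (2019), the loss of $\pi$ is $\|Q^*-Q^{\pi,*}\|_{1,\mu}$, where $\mu$ is any fixed distribution on states and joint actions.

### 2.2 Function Classes

For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\|f\|_\beta$ be the maximum of the sup-norms of the derivatives of order at most $k$ and the $(\beta-k)$-Hölder seminorms of the derivatives of order $k$.

**Definition 2.1 (Interaction Class).** Given $t\in[r]$ and $\beta,H>0$, this class consists of the functions
$$f(s)=\sum_{U\subseteq[r],\,|U|=t}f_U(s_U),\qquad \|f_U\|_\beta\le H.$$
We set $\kappa=\beta\wedge1$.

The case $t=r$ is the Hölder ball, and $t=1$ is the additive model. These are the two examples worked out by Fan et al. Their general model is the following.

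**Definition 2.2 (Composition Class).** This class consists of the real functions $f_q\circ\cdots\circ f_1$. Here $f_1$ has domain $[0,1]^r$, $p_1=r$, and $f_l$ has domain $[-1,1]^{p_l}$ for $l\ge2$. Each component of $f_l$ depends on at most $t_l$ inputs and has $\|\cdot\|_{\beta_l}\le H$. We assume $1\le t_l\le\min(p_1,\dots,p_l)$. Put
$$\beta_l^*=\beta_l\prod_{l'>l}(\beta_{l'}\wedge1),\qquad \kappa=\prod_{l=1}^q(\beta_l\wedge1),$$
and let $(t,\beta)=(t_{l^*},\beta^*_{l^*})$, where $l^*$ maximizes $t_l/\beta_l^*$.

In both classes $\kappa\le\beta$, and every member satisfies $|f(s)-f(s')|\lesssim\|s-s'\|_\infty^\kappa$. The exponent $t/\beta$ governs regression. The exponent $r/\kappa\ge t/\beta$ governs approximation by functions that are constant on cubes.

## 3 Understanding the Joint-Action Cost

Value iteration reduces a Markov game to a sequence of stage games $Q=(Q^1,\dots,Q^J)$. A *$\delta$-solution* of $Q$ consists of distributions $\rho(s)$ on joint actions and values $V^j(s)\in[-V_{\max},V_{\max}]$, measurable in $s$, such that for all $s$ and $j$,
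$$|V^j(s)-Q^j(s,\rho(s))|\le\delta,\qquad \max_{a_j}Q^j(s,a_j,\rho_{-j}(s))\le V^j(s)+\delta. \tag{3.1}$$

> **Algorithm 1 (Fitted Equilibrium Iteration).** Set $V_0^j=0$. For $k=1,\dots,K$, use fresh samples to compute a $\delta$-solution $(\rho^k,V_k)$ of the stage game $Q_k^j=T^jV_{k-1}^j$. In a zero-sum game, overwrite $V_k^2$ by $-V_k^1$ after each iteration, and output the stationary policy $\pi=\rho^K_1$.

There are two natural ways to solve a stage.

* **Regression.** Estimate $Q^j(\cdot,a)$ for every joint action $a$, and take an equilibrium of the estimate at each state. This is the structure of Minimax-DQN. We fit by piecewise polynomial interpolation, which gives uniform error bounds.
* **Self-play.** Cut $\mathcal S$ into cubes on which $Q$ is nearly constant. At the center of each cube, let adversarial bandit algorithms play against one another.

The obstacle to combining them is that self-play estimates $Q^j(s,a_j,\rho_{-j}(s))$. This function inherits the irregularity of the opponents' strategies, however smooth $Q$ is. The next section shows that no algorithm can get around this obstacle.

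## 4 Theoretical Results

Fix a class $\mathcal G$ from Definition 2.1 or 2.2. Throughout, its radius satisfies $H\ge H_0$, where $H_0$ depends only on $\gamma$ and the other parameters of the class.

**Assumption 4.1.** For every measurable $V:\mathcal S\to[-V_{\max},V_{\max}]$, every player $j$ and every joint action $a$, we have $(T^jV)(\cdot,a)\in\mathcal G$.

Fan et al. require this only when $V$ is the value of a network, so our lower bound applies to their model as well. Their sufficient condition, that the mean reward and the transition density be Hölder in $s$, gives Assumption 4.1. We make no coverage assumption.

Let $n^*(\varepsilon)$ be the least $n$ such that some learner, using at most $n$ samples, has expected loss at most $\varepsilon$ in every zero-sum game satisfying Assumption 4.1. Define
$$\Phi_\times=\Big(\prod_jA_j\Big)\varepsilon^{-2-t/\beta},\qquad \Phi_+=\Big(\sum_jA_j\Big)\varepsilon^{-2-r/\kappa}.$$

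**Theorem 4.2.** There is a constant $\varepsilon_0>0$ such that the following hold for all $\varepsilon\le\varepsilon_0$ and all $A_1,A_2\ge2$. For an interaction class,
$$\Phi_\times\wedge\Phi_+\ \lesssim\ n^*(\varepsilon)\ \lesssim\ (\Phi_\times\wedge\Phi_+)\log^2(A/\varepsilon). \tag{4.1}$$
For a composition class,
$$\Phi_\times\wedge\Phi_+\ \lesssim\ n^*(\varepsilon)\ \lesssim\ \Phi_+\log^2(A/\varepsilon). \tag{4.2}$$

The two terms cross when $A_1\wedge A_2\asymp\varepsilon^{-(r/\kappa-t/\beta)}$. For an interaction class, the exponents coincide only if $t=r$ and $\beta\le1$. In every other case, the full product $A_1A_2$ is necessary at high accuracy, and a fixed sampling design is optimal up to logarithms. For example, an additive model with $r=10$ and $\beta=2$ has complexity
$$\min\{A_1A_2\,\varepsilon^{-5/2},\ (A_1+A_2)\,\varepsilon^{-12}\}.$$

For general compositions, (4.2) is tight when $\Phi_+\le\Phi_\times$; we do not claim a matching upper bound in the other regime. This is enough to answer our question for these classes too.

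**Corollary 4.3.** For either class, the smallest $\alpha$ such that $n^*(\varepsilon)\lesssim(A_1+A_2)\varepsilon^{-\alpha}\log^2(A/\varepsilon)$ holds for all $A_1,A_2$ and $\varepsilon\le\varepsilon_0$ is $\alpha=2+r/\kappa$.

*Proof.* The upper bound attains this value. For minimality, take $A_1=A_2=\lceil\varepsilon^{-r/\kappa}\rceil$ in the lower bound. ∎

*Proof Sketch of Theorem 4.2.* The upper bounds come from the two solvers of §3. For the lower bound, consider $r=t=1$, $\beta>1$ and $A_1\ge A_2$. Smoothness lets us hide an independent bump of height $\varepsilon$ in each matrix entry on each interval of length $h=\varepsilon^{1/\beta}$. We split the interval into $L$ pieces and force player 2 to use different actions on each. Every piece then poses its own search among about $A_1$ entries, at cost $A_1/\varepsilon^2$. We need $L\asymp A_2\wedge(h/\varepsilon)$.

A game in which both players guess the state does this only in part. With $A_2$ guesses, repeated at frequency $F$, smoothness limits the penalty for a near miss to $F^{-\beta}/A_2$. Setting this equal to $\varepsilon$ leaves just $hFA_2=A_2^{1-1/\beta}$ pieces per interval. We instead let each action guess one or two *digits* of the state. The resolution is then a high power of the number of actions, while the penalty remains proportional to the width of a piece. The details are in §6.

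## 5 Extension to Multi-Player General-Sum Games

Now let $J\ge2$ and allow arbitrary rewards in $[-1,1]$. The learner outputs a correlated Markov policy, which may depend on time. Its *gap* is the supremum, over initial states and players, of the gain from switching to another policy that does not see the current joint draw. A policy with gap at most $\varepsilon$ is an $\varepsilon$-coarse correlated equilibrium (CCE). Let $n_J^*(\varepsilon)$ be the minimax sample size for expected gap at most $\varepsilon$ under Assumption 4.1.

**Theorem 5.1.** For each fixed $J\ge2$, Theorem 4.2 holds with $n^*_J$ in place of $n^*$, for all $A_1,\dots,A_J\ge2$.

A minimal requirement for avoiding the curse of multiagency is that the degree of the bound in the numbers of actions should not grow with $J$. Even this rules out any gain over discretization.

**Corollary 5.2.** Suppose there are $k$ and $\alpha$ such that, for every $J$, we have $n_J^*(\varepsilon)\le C_J(\sum_jA_j)^k\varepsilon^{-\alpha}$ for all action counts and all small $\varepsilon$. Then $\alpha\ge2+r/\kappa$, whatever the constants $C_J$.

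*Proof.* Take every $A_j=\lceil\varepsilon^{-r/(\kappa(J-1))}\rceil$. Theorem 5.1 gives $n_J^*\gtrsim A\varepsilon^{-2-r/\kappa}$. Letting $\varepsilon\to0$ yields $\alpha+(k-1)r/(\kappa(J-1))\ge2+r/\kappa$. Now let $J\to\infty$. ∎

## 6 Proof of the Main Theorems

We prove the lower bounds of Theorems 4.2 and 5.1 together. The upper bounds are proved in §A.2.

We begin with the digit game. Fix integers $N_1,\dots,N_k\ge2$, and put $w_l=(N_1\cdots N_l)^{-1}$ and $\tau=1/(8k)$. Each $z\in[0,1)$ has digits $d_l\in\{0,\dots,N_l-1\}$ and remainders $z_l\in[0,1)$ defined by
$$z=\sum_{j\le l}w_jd_j+w_lz_l,\qquad l\in[k].$$
Let $Z$ be the set on which $z_l\in[\tau,1-\tau]$ for all $l$. By a union bound, $Z$ has measure at least $3/4$.

The game has *digit actions* $(l,u)$ and *pair actions* $(l,u;j,u')$, where $1\le j<l\le k$ in a pair action, $0\le u<N_l$ and $0\le u'<N_j$. An action is *honest* at $z$ if $u=d_l$ and, for a pair, also $u'=d_j$. There are $k(k+1)/2$ honest actions.

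**Lemma 6.1 (Digit Game).** There is an antisymmetric matrix $D(z)=D_0+zD_1$, with the entries of $D_0,D_1$ in $[-1/2,1/2]$, such that for every $z\in Z$ and every action $x$,
$$\sum_{y\text{ honest}}D_{xy}(z)\le-\frac\tau2\Big(\frac\tau3\Big)^kw_k\cdot\mathbf 1\{x\text{ is a dishonest digit action}\}.$$

*Proof.* Let $\lambda_l=(\tau/3)^l$, so that $\sum_{l'>l}\lambda_{l'}\le\tau\lambda_l/2$. Define
$$\begin{aligned}
D_{(l,u),(l,v)}&=\lambda_l\operatorname{sgn}(u-v)\,\big[z-w_l(u+v+1)/2\big],\\
D_{(l,u),(l,v;j,v')}&=-\lambda_lw_j\operatorname{sgn}(u-v)\,v',\\
D_{(l,u;j,u'),(l,v;j,v')}&=\lambda_lw_j\operatorname{sgn}(u-v)\,(u'+v')/2,\\
D_{(j,u),(l,v;j,v')}&=\lambda_lw_j\,|u-v'|.
\end{aligned}$$
The first and third lines are antisymmetric. Extend the other two by antisymmetry and set all remaining entries to zero. The bound on the entries follows from $w_lN_l\le1$ and $\lambda_l\le1/24$.

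Take $x=(l,u)$ and put $\Delta=u-d_l$. The first, second and fourth lines contribute to its row. Since $z-\sum_{j<l}w_jd_j=w_l(d_l+z_l)$, the sum over honest columns equals
$$\lambda_lw_l\Big[\operatorname{sgn}(\Delta)\big(z_l-\tfrac12\big)-\tfrac12|\Delta|\Big]+w_l|\Delta|\sum_{l'>l}\lambda_{l'}.$$
As $\Delta$ is an integer and $|z_l-\frac12|\le\frac12-\tau$, the bracket is at most $-\tau|\Delta|$. Hence the sum is at most $-\tau\lambda_lw_l|\Delta|/2$, as required.

Now take $x=(l,u;j,u')$, again with $\Delta=u-d_l$. The only honest columns that contribute are $(l,d_l)$, $(l,d_l;j,d_j)$ and $(j,d_j)$. Their sum is
$$\lambda_lw_j\Big[-\operatorname{sgn}(\Delta)u'+\operatorname{sgn}(\Delta)\frac{u'+d_j}2-|u'-d_j|\Big]\le-\frac{\lambda_lw_j}2|u'-d_j|\le0.\qquad∎$$

For the rest of this section, order the players so that $A_1\ge A_2\ge\dots\ge A_J$. In the zero-sum problem the evaluated player may then be either one, and we treat both cases. Let $h=2^{-g}$ for an integer $g\ge1$ chosen at the end. The proof has four steps.

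**Step (i): Cells and labels.** Put $g_i=g\cdot\mathbf 1\{i\le t\}$ for $i\in[r]$. Let $A_0\ge8$ be a large constant. If $A_2\ge A_0$, choose integers $m_{ij}\ge0$, for $i\in[r]$ and $2\le j\le J$, with the largest possible sum subject to
$$m_i:=\sum_jm_{ij}\le\beta g/\kappa-g_i,\qquad \sum_im_{ij}\le\max(\log_2A_j-2,\,0). \tag{6.1}$$
If $A_2<A_0$, set all $m_{ij}=0$.

Write each coordinate $s_i$ in binary. The first $g_i$ bits of the coordinates determine the *cell* $E(s)$. The next $m_i$ bits of the coordinates form the *label* $b(s)$. Let $\Omega$ be the set of all cell–label pairs, and write $\omega(s)=(E(s),b(s))$. Each $\omega\in\Omega$ corresponds to a set of volume $1/|\Omega|$.

At a maximizer of (6.1), either all constraints of the first kind or all of the second kind have slack less than one. Hence
$$|\Omega|=h^{-t}\,2^{\sum_im_i}\gtrsim\min\Big\{h^{-t}\prod_{j\ge2}A_j,\ h^{-r\beta/\kappa}\Big\}. \tag{6.2}$$
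This also holds when $A_2<A_0$, since the product is then bounded.

Assign $m_{ij}$ consecutive label bits of coordinate $i$ to player $j$. Cut each such run into at most three nonempty *words* of at most $\bar m=\lfloor(\log_2A_2)/3\rfloor$ bits. This is possible because $m_{ij}\le3\bar m$. Let $\mathcal D$ be the set of words, so $|\mathcal D|\le3rJ$. Let $b_d$ denote the value of word $d$ in label $b$.

**Step (ii): Reading the label with smooth payoffs.** Call $f:\mathcal S\to[-1,1]$ *admissible* if $\lambda f+v\in\mathcal G$ for all constants $|\lambda|\le1$ and $|v|\le V_{\max}$.

**Lemma 6.2 (Selector).** There are a set $\mathcal S_0$ of volume at least $4^{-r}$, a number $\eta=ch^\beta$ with $0<c\le1$, and the following objects.

1. A set $I$ with $|I|\le A_2/4$, containing an element $(d,u)$ for each word $d$ and each possible value $u$. It is empty if $\mathcal D$ is empty.
2. Subsets $I(s)\subseteq I$ for $s\in\mathcal S_0$, of a common size $B-1\lesssim1$, such that $(d,u)\in I(s)$ exactly when $u=b_d(s)$.
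3. An antisymmetric matrix $G(s)$, indexed by $I$ and with admissible entries, such that for all $s\in\mathcal S_0$ and $x\in I$,
$$\sum_{y\in I(s)}G_{xy}(s)\le-\eta\cdot\mathbf 1\{x=(d,u)\text{ with }d\in\mathcal D,\ u\ne b_d(s)\}. \tag{6.3}$$
4. Functions $\psi_E:\mathcal S\to[0,1]$ that vanish outside the cell $E$ and equal one on $E\cap\mathcal S_0$, such that $h^\beta\sum_{E\in\mathcal E}\psi_E$ is admissible for every set $\mathcal E$ of cells.

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[\frac18,\frac78]$. Fix a smooth $1$-periodic $\zeta:\mathbb R\to[0,1]$ with $\zeta(z)=z$ on $[\frac18,\frac78]$. Let $\{\cdot\}$ denote the fractional part.

Let $\psi_E$ be the product, over $i\le t$, of copies of $\psi$ rescaled to the sides of $E$. We require $\{2^gs_i\}\in[\frac18,\frac78]$ on $\mathcal S_0$ for $i\le t$. By scaling and disjointness of supports, $\|h^\beta\sum_{E\in\mathcal E}\psi_E\|_\beta$ is bounded. We first treat interaction classes.

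*The case $\beta>1$.* Fix a coordinate $i$ with $m_i>0$. Put $e_i=\lceil m_i/(\beta-1)\rceil$ if $i\le t$, and $e_i=0$ otherwise. By (6.1) with $\kappa=1$, we have $e_i\le g_i$. Let $F_i=2^{g_i-e_i}$.

The binary expansion of $z=\{F_is_i\}$ starts with $e_i$ cell bits, followed by the $m_i$ label bits. Since $e_i\lesssim\bar m$, these cell bits can be cut into boundedly many groups of at most $\bar m$ bits. Apply Lemma 6.1, taking as digits these groups followed by the words of coordinate $i$. Then $k\lesssim1$ and $w_k=2^{-e_i-m_i}$, and the game has at most $k^24^{\bar m}\lesssim A_2^{2/3}$ actions.

Let $G$ be block diagonal with blocks $F_i^{-\beta}D(\zeta(F_is_i))$, and let $I(s)$ consist of the honest actions. For $A_0$ large enough, $|I|\le A_2/4$. Every entry depends on one coordinate and has bounded $\|\cdot\|_\beta$. We require $\{F_is_i\}\in Z\cap[\frac18,\frac78]$ on $\mathcal S_0$. The margin in Lemma 6.1 is then at least a constant times
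$$F_i^{-\beta}w_k=2^{-\beta g_i+(\beta-1)e_i-m_i}\ge h^\beta.$$
The inequality uses the choice of $e_i$ when $i\le t$, and $m_i\le\beta g$ when $i>t$.

*The case $\beta\le1$.* For a word $d$ in coordinate $i$, put $w=2^{-g_i-m_i}$. By (6.1), $w^\kappa\ge h^\beta$. Let $\varphi_{d,u}(s_i)$ be the sum of copies of $\psi$ on those dyadic intervals of length $w$ where word $d$ has value $u$. Let $I$ consist of the pairs $(d,u)$, and set
$$G_{(d,u),(d,v)}=w^\kappa(\varphi_{d,u}-\varphi_{d,v}), \tag{6.4}$$
with all other entries zero. These entries have bounded $\|\cdot\|_\beta$. Requiring $\{s_i/w\}\in[\frac18,\frac78]$ on $\mathcal S_0$ gives (6.3).

In both cases, each coordinate is subject to at most three conditions, each excluding measure at most $1/4$. Thus $\mathcal S_0$ has volume at least $4^{-r}$.

*Composition classes.* If all $\beta_l>1$, use the first construction. Each function involved depends on at most $t$ coordinates. Compute it in layer $l^*$, and let the other layers copy the inputs and the result.

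Otherwise, use the second construction, and let $l_0$ be the first layer with $\beta_{l_0}\le1$. Copy $s_i$ up to that layer and compute $w^{\beta_{l_0}}(\varphi_{d,u}-\varphi_{d,v})$ there. In each later layer $l$, apply $y\mapsto\operatorname{sgn}(y)|y|^{\beta_l\wedge1}$. As the supports are disjoint, the result is (6.4) with $\psi$ replaced by a positive power of itself. Likewise, computing $h^{\beta_{l^*}}\sum_{E\in\mathcal E}\psi_E$ in layer $l^*$ yields $h^\beta\sum_{E\in\mathcal E}\psi_E^{\beta/\beta_{l^*}}$. Taking powers preserves the supports and the sets where the bumps equal one.

In all cases the map $y\mapsto\lambda y+v$ is absorbed into the last layer, or into one component $f_U$. The norms depend only on $\gamma$ and the parameters of the class, which fixes $H_0$. ∎

**Step (iii): The hard games.** Put
$$M=\lceil A_1/4\rceil,\qquad \Theta=[M]\times\{0,1\},\qquad \xi=\frac{\eta}{2B(|\mathcal D|+B)}\asymp h^\beta.$$
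The unknown parameter is $\theta\in\Theta^\Omega$, with components $\theta_\omega=(k_\omega,\sigma_\omega)$.

*Game I.* Player 1 is the *auditor* and player 2 is the *holder*. The holder plays either an element of $I$ or a *report*. A report consists of a bit $\sigma$ and announced values for the words assigned to player 2. Each player $j\ge3$ announces values for its own words.

The auditor plays one of the following tests. All payments go to the auditor, all receipts come from the auditor, and unspecified payments are zero.

* **(T1)** For $x\in I$: the holder pays $G_{xy}(s)$ if it plays $y\in I$.
* **(T2)** The holder pays $1/B-\mathbf 1\{\text{it plays a report}\}$.
* **(T3)** For a word $d$ and a value $u$: the holder receives $1$ if it plays $(d,v)$ with $v\ne u$. In addition, the owner of $d$ is fined if it announces a value other than $u$ for $d$. The fine is $1$ for the holder and $1/B$ for any other player.
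* **(T4)** For $k\in[M]$: if the holder plays a report with bit $\sigma$, and the announcements of all players form the label $b$, the holder pays $\xi\sum_E\psi_E(s)\mathbf 1\{\theta_{E,b}=(k,\sigma)\}$.

The auditor has at most $2|I|+1+M\le A_1$ actions. By (6.1), the other players also stay within their action counts. We fill any shortfall with duplicate actions, which changes neither the losses nor the information available.

Let $U^j$ be the net payoffs, so that $\sum_jU^j=0$ and $|U^j|\le1$. Fix $s\in\mathcal S_0$, write $\omega=\omega(s)$, and let $\rho$ be any distribution on joint actions. Define
$$\Lambda=\max_{a_1}U^1(s,a_1,\rho_{-1}),\qquad \Gamma=\sum_j\Big[\max_{a_j}U^j(s,a_j,\rho_{-j})-U^j(s,\rho)\Big].$$
By (T4), $\Lambda\ge0$. Let $p$ be the probability that the holder plays some $(d,v)$ with $d\in\mathcal D$ and $v\ne b_d(s)$. Let $p'$ be the probability that some announced value disagrees with $b(s)$.

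Sum (T1) over $x\in I(s)$ and use antisymmetry together with (6.3). Next, sum (T3) over the tests $(d,b_d(s))$. These two sums give
$$\eta p\le(B-1)\Lambda,\qquad p'/B-p\le|\mathcal D|\Lambda.$$
By the choice of $\xi$, it follows that
$$\xi p\le\Lambda/2,\qquad \xi p'\le\Lambda/2. \tag{6.5}$$

Let $\chi_\sigma$ be the probability of a report with bit $\sigma$. Test (T2) gives $\chi_0+\chi_1\ge1/B-\Lambda$. Test (T4) with $k=k_\omega$ gives $\xi(\chi_{\sigma_\omega}-p')\le\Lambda$, so $\chi_{\sigma_\omega}\le3\Lambda/(2\xi)$.

Let $\hat\sigma$ minimize $\chi_\sigma$, with ties resolved to $0$. It is a function of $\rho$ alone. If $\hat\sigma\ne\sigma_\omega$, then $1/B-\Lambda\le2\chi_{\sigma_\omega}\le3\Lambda/\xi$. Therefore
$$\Lambda\ge\frac{\xi}{4B}\,\mathbf 1\{\hat\sigma\ne\sigma_{\omega(s)}\}. \tag{6.6}$$

It remains to relate $\Lambda$ to the loss. Consider the following honest strategies. Players $j\ge3$ announce the true values. The holder is uniform over $I(s)$ and the truthful report with bit $1-\sigma_\omega$, so each of these $B$ actions has probability $1/B$.

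Under (T1)–(T3), each payment depends only on the test and the payer's own action. The total expected honest payment is at most zero for (T1), by (6.3), and is exactly zero for (T2) and (T3). Under (T4), the honest holder pays nothing if the others are truthful, and at most $\xi$ otherwise. Use the honest strategies as deviations for the players $j\ge2$. Since $\sum_jU^j=0$, we obtain
$$\Gamma\ge\Lambda-\xi p'\ge\Lambda/2. \tag{6.7}$$
When $J=2$, the honest strategy guarantees the holder at least $0$, whereas $\rho_2$ guarantees exactly $-\Lambda$. Thus $\rho_2$ falls short of the value of the game by at least $\Lambda$.

*Game II.* For $J=2$ we also need a game in which the holder has the larger action set. Its actions are now $I\cup\Theta$, and the elements of $\Theta$ are the reports. The auditor has (T1), (T2) and the following tests.

* **(T5)** For a label $b$: the holder pays $\xi\big(1-\sum_E\psi_E(s)\mathbf 1\{\theta_{E,b}=\vartheta\}\big)$ if it reports $\vartheta$. It receives $\xi$ if it plays $(d,v)$ with $d\in\mathcal D$ and $v\ne b_d$.

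The action counts are $|I|+2M\le A_1$ and $|I|+1+2^{\sum_im_i}\le A_2$.

The uniform strategy on $I(s)\cup\{\theta_\omega\}$ again pays at most zero on every test. Indeed, under (T5) it pays nothing if $b=b(s)$. If $b\ne b(s)$, it pays at most $\xi/B$ and receives at least $\xi/B$. So any strategy falls short of the value by at least $\Lambda$, the auditor's best payoff against it.

As before, $\eta p\le(B-1)\Lambda$. Test (T5) with $b=b(s)$ gives $\xi(\chi_{1-\sigma_\omega}-p)\le\Lambda$. The first inequality shows $\Lambda\ge0$ if $p>0$, and the second shows it if $p=0$. Together they yield $\chi_{1-\sigma_\omega}\le3\Lambda/(2\xi)$. Combined with (T2), this proves (6.6), where $\hat\sigma$ now maximizes $\chi_\sigma$.

**Step (iv): From matrix games to Markov games.** Let $\nu$ be uniform on $\mathcal S_0$. Draw the next state from $\nu$, independently of everything else. Let $R^j\in\{-1,1\}$ have mean $U^j(s,a)/2$. Take $R^2=-R^1$ when $J=2$, and independent rewards otherwise. Every backup is a constant plus $\lambda f$, with $f$ admissible and $|\lambda|\le1$. Hence Assumption 4.1 holds.

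**Lemma 6.3.** Let $\theta$ be uniform on $\Theta^\Omega$. If a learner uses at most $cM|\Omega|/\xi^2$ samples, then in either game any measurable guess $\hat\sigma(s)$ computed from its run satisfies
$$\mathbb E\int\mathbf 1\{\hat\sigma(s)\ne\sigma_{\omega(s)}\}\,d\nu(s)\ge\frac18.$$

*Proof.* See §A.1. ∎

For Theorem 4.2, choose the game in which the evaluated player is the holder. Since the transitions do not depend on states or actions, $Q^*-Q^{\pi,*}$ is constant. It equals $\gamma/(1-\gamma)$ times the $\nu$-average shortfall of $\pi(s)$ in the matrix game $U/2$. By (6.6) and Lemma 6.3, the expected loss is at least
$$\frac{\gamma\,\xi}{64B(1-\gamma)}\gtrsim h^\beta.$$

For Theorem 5.1, use Game I, and let $\rho^{(k)}$ be the learner's policy at time $k$. Sum the deviation gains over the players, and average the initial state over $\nu$. This gives
$$J\cdot\mathrm{gap}\ge\frac12\sum_{k\ge0}\gamma^k\int\Gamma\big(s,\rho^{(k)}(s)\big)\,d\nu(s).$$
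By (6.6), (6.7) and Lemma 6.3, the expected gap is again $\gtrsim h^\beta$.

In both cases, take the largest $g$ for which the resulting bound $ch^\beta$ exceeds $\varepsilon$. Then $h^\beta\asymp\varepsilon$, and $g\ge1$ if $\varepsilon_0$ is small. By (6.2), the number of samples must be at least a constant times
$$\frac{M|\Omega|}{\xi^2}\gtrsim\frac{A_1}{\varepsilon^2}\min\Big\{\varepsilon^{-t/\beta}\prod_{j\ge2}A_j,\ \varepsilon^{-r/\kappa}\Big\}\asymp\Phi_\times\wedge\Phi_+.$$
This proves the lower bounds. ∎

## 7 Conclusion

We have shown that the product of the action counts in the analysis of Minimax-DQN reflects a real statistical cost. In Hölder and additive games, the optimal sample size is that of either entrywise regression or discretized self-play. The same dichotomy holds with more players. Three questions remain open: the optimal dependence on $1/(1-\gamma)$, the exact dependence on the numbers of actions for general compositions at high accuracy, and whether least squares over ReLU networks attains $\Phi_\times$ as interpolation does.

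## Appendix A. Proofs of Auxiliary Results

### A.1 Proof of Lemma 6.3

We use the standard change-of-measure argument for bandits (Auer et al., 2002), with a truncation. Only queries involving (T4) or (T5) depend on $\theta$. Each such query is attached to one pair $(\omega,\vartheta)\in\Omega\times\Theta$, determined by its cell and its joint action. The law of the response depends on $\theta$ only through $\mathbf 1\{\theta_\omega=\vartheta\}$. The two possible laws have Kullback–Leibler divergence at most $C\xi^2$, because the reward means lie in $[-\frac12,\frac12]$ and differ by at most $\xi/2$.

Let $n_\omega$ count the queries attached to $\omega$, and put $n_0=M/(4C\xi^2)$. Fix $s\in\mathcal S_0$ and $\omega=\omega(s)$, and condition on the other components of $\theta$. Modify the learner so that it stops and guesses $0$ just before $n_\omega$ would exceed $n_0$.

Let $\mathbb P_\vartheta$ be the law of the modified run when $\theta_\omega=\vartheta$. Let $\mathbb P_\varnothing$ be its law when all the indicators $\mathbf 1\{\theta_\omega=\cdot\}$ are set to zero. The chain rule gives $\sum_\vartheta\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_\vartheta)\le C\xi^2n_0$. By the inequalities of Pinsker and Jensen,
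$$\frac1{2M}\sum_\vartheta\mathrm{TV}(\mathbb P_\varnothing,\mathbb P_\vartheta)\le\Big(\frac{C\xi^2n_0}{4M}\Big)^{1/2}=\frac14.$$
Any fixed guess is wrong for half of the $\vartheta$. So the modified learner errs with probability at least $1/4$.

The original run differs only if $n_\omega>n_0$. By Markov's inequality,
$$\mathbb P(\hat\sigma(s)\ne\sigma_\omega)\ge\frac14-\frac{\mathbb En_\omega}{n_0}.$$
Each $\omega$ has $\nu$-probability at most $4^r/|\Omega|$, and $\sum_\omega n_\omega\le n$, the total sample size. Integrating over $s$ gives the lower bound $\frac14-4^rn/(|\Omega|n_0)$. This is at least $1/8$ when $c$ is small. ∎

### A.2 Proof of the Upper Bounds

Fix a stage game $Q^j=T^jV^j$. A query at $(s,a)$ returns $Y^j=R^j+\gamma V^j(S')$, which is bounded by $V_{\max}$ and has mean $Q^j(s,a)$. We show that each solver finds a $\delta$-solution with probability at least $1-\delta^2$, and then propagate the errors.

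**Step (i): Regression.** Let $f$ belong to an interaction class. We use the anchored decomposition (see Kuo et al., 2010). By Möbius inversion,
$$f(s)=\sum_{W\subseteq[r]}\ \sum_{W'\subseteq W}(-1)^{|W\setminus W'|}f(s_{W'},0).$$
The inner sum vanishes when $|W|>t$, since each $f_U$ ignores some coordinate in $W$. Hence $f$ is a fixed linear combination of its restrictions to coordinate faces of dimension at most $t$. Each restriction has bounded $\|\cdot\|_\beta$.

Cut these faces into cubes of side $\asymp\delta^{1/\beta}$. On each cube, use tensor Lagrange interpolation with $\lceil\beta\rceil$ nodes per coordinate. This reproduces the Taylor polynomial and has bounded operator norm. With suitable constants, we obtain $O(\delta^{-t/\beta})$ nodes such that knowing $f$ within $c\delta$ at the nodes determines it within $\delta/2$ everywhere.

Sample every node and joint action $C\delta^{-2}\log(A/\delta)$ times, and interpolate the averages. Clip the result and round it to a finite grid in $[-V_{\max},V_{\max}]$. By Hoeffding's inequality and a union bound, the estimates satisfy $\|\hat Q^j-Q^j\|_\infty\le\delta$ for all $j$, with probability at least $1-\delta^2$.

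Let $\rho(s)$ be a CCE of the finite game $\hat Q(s,\cdot)$, and output the values $\hat Q^j(s,\rho(s))$. Only finitely many games occur, so this choice can be made measurable. It satisfies (3.1), and the number of samples is
$$O\Big(\prod_jA_j\cdot\delta^{-2-t/\beta}\log(A/\delta)\Big).$$

**Step (ii): Self-play.** For either class, cut $\mathcal S$ into $O(\delta^{-r/\kappa})$ cubes on which each $Q^j(\cdot,a)$ varies by at most $\delta/2$. At each center, let the players independently run Exp3.P for $N$ rounds, with gains $Y^j$ rescaled to $[0,1]$. Against any adaptive adversary, this algorithm with $A_j$ arms has regret at most $C\sqrt{NA_j\log(A_j/\delta')}$, with probability at least $1-\delta'$ (Bubeck and Cesa-Bianchi, 2012, §3.2).

To define the gains of unplayed actions, draw an independent response for every joint action in each round, and reveal only the one played. Let $\rho$ be the empirical distribution of the joint actions, and let the output value of player $j$ be its average observed gain.

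The Azuma–Hoeffding inequality applies to the played sequence and to each fixed deviation. With probability at least $1-\delta'$ each, the corresponding average gain is within $C\sqrt{\log(2/\delta')/N}$ of the average of $Q^j$ at the same actions. Take $N=CA\delta^{-2}\log(A/\delta)$ and a union bound over cubes, players and deviations. Then, with probability at least $1-\delta^2$, (3.1) holds at all centers with $\delta/2$ in place of $\delta$. Extending the output as a constant on each cube gives a $\delta$-solution. The number of samples is
$$O\big(A\,\delta^{-2-r/\kappa}\log(A/\delta)\big).$$

**Step (iii): Error propagation.** Suppose that all $K$ stages of Algorithm 1 succeed.

In a zero-sum game, (3.1) says that each player can gain at most $2\delta$ by deviating at any state. Hence $V_k^1(s)$ is within $3\delta$ of the value of the matrix game $Q_k^1(s,\cdot)$, and $\rho^k_1(s)$ is $4\delta$-optimal in that game. The operator of Shapley (1953) is a $\gamma$-contraction, so
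$$\|Q_K^1-Q^*\|_\infty\le\|V^1_{K-1}-V^*\|_\infty\le\Delta:=\frac{3\delta}{1-\gamma}+\gamma^{K-1}V_{\max}.$$
It follows that $\min_{a_2}Q^*(s,\pi(s),a_2)\ge V^*(s)-4\delta-2\Delta$ for all $s$. Telescoping along a trajectory against any opponent gives
$$\|Q^*-Q^{\pi,*}\|_\infty\le\frac{4\delta+2\Delta}{1-\gamma}.$$

In a general-sum game, play $\rho^K,\rho^{K-1},\dots,\rho^1$ in this order, and then act arbitrarily. Apply (3.1) inductively in $k$. Over the last $k$ of these steps, player $j$ earns at least $V_k^j-\delta/(1-\gamma)$, and any deviation earns at most $V_k^j+\delta/(1-\gamma)$. So the gap is at most $2\delta/(1-\gamma)+2\gamma^KV_{\max}$.

The event that some stage fails adds at most $2V_{\max}K\delta^2$ to the expected loss or gap. Taking $\delta\asymp\varepsilon$ and $K\asymp\log(1/\varepsilon)$, and using the cheaper available solver, proves the upper bounds in Theorems 4.2 and 5.1. ∎
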